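\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Loop equations for a product of two complex Ginibre matrices\\
from a first order Schwinger-Dyson identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the loop equations of Dartois and Forrester for the squared singular values of a product of two independent square complex Ginibre matrices. A first order identity for a single Gaussian matrix, used once for each factor, yields the equations for any number of points at the same time. The $1/N$ expansion of the connected resolvents, as formal series at infinity, then follows from the equations by induction. Neither higher order Schwinger-Dyson identities nor the enumeration of maps is needed. The same calculation gives an exact loop equation, in operator form, for the unconnected resolvents of a product of any number of independent rectangular Ginibre matrices, all real or all complex.
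\end{abstract}

\section{Introduction}

Products of random matrices were first studied in the limit of many factors, notably by Furstenberg and Kesten \cite{FK}. Much of the later work, prompted by wireless communication, quantum transport and neural networks, concerns a fixed number of large factors. For square complex Ginibre factors the squared singular values form a determinantal process \cite{AKW}, and the moments of their limiting density are Fuss-Catalan numbers \cite{PZ}. Corrections to this limit, and the fluctuations around it, can be reached through loop equations. These are exact relations between the cumulants $W_n(x_1,\ldots,x_n)$ of traces of resolvents, which can be solved order by order in $1/N$ \cite{Eynard}.

Dartois and Forrester \cite{DF} found the loop equations for $S_2=X_1X_1^\dagger X_2^\dagger X_2$, where $X_1,X_2$ are independent $N\times N$ complex Ginibre matrices. The obstacle is that integration by parts produces mixed traces, such as $\Tr(S_2^kX_2^\dagger X_2)$, which are not functions of the spectrum. They cancel these by combining two first order Schwinger-Dyson identities with a second order one. The resulting moment relations are worked out and resummed for $n=1,2,3$ in turn, and the equation for general $n$ is stated on that pattern. The expansion $W_n=\sum_gN^{2-2g-n}W_{g,n}$ is obtained separately, from Wick's theorem and Euler's formula for maps. Dartois and Rahman \cite{DR} have recently treated Hermitised and antisymmetrised products, again through moment relations and ribbon graphs.

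Another route starts from the fact that the cumulants count constellations, or equivalently certain hypergeometric Hurwitz numbers. Their generating functions satisfy Tutte equations in which one operator is iterated, as shown by Fang \cite[Chapter 4]{Fang} and by Chapuy and Do\l\k{e}ga \cite{CD}. They also satisfy related differential constraints \cite{AMMN,BN,CDO}. To reach the equations of \cite{DF} in this way one must identify the matrix integral with the generating function, prove the equation for the latter, and translate the result into resolvents.

In this paper we prove the result of \cite{DF} directly. The observation is that the mixed trace does not have to be cancelled, because it can be evaluated by the very identity that created it. Conditionally on either factor, the product is a correlated Wishart matrix, and for such a matrix two lines of differentiation give an identity with any number of inserted resolvents. Substituting one instance of this identity into another gives the whole hierarchy. The hierarchy is a recursion on the order of the cumulants, and so it implies the $1/N$ expansion as well. As in \cite{DF}, the expansion is one of formal series in the $1/x_i$. The only property of Gaussian variables that we use is integration by parts.

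The ingredients have precedents. Integration by parts in resolvents is a standard tool \cite{PS}, in particular for correlated Wishart matrices \cite{HKLNP}. The closest earlier argument is that of Alexeev, G\"otze and Tikhomirov \cite{AGT}. They remove the factors of a product one at a time from a block resolvent and, after estimating error terms, obtain the equation for the limiting density. Here the removal is exact at finite $N$ and for every $n$. For $N=1$ it amounts to the factorised Stein operator of a product of gamma variables \cite{Gaunt}. The idea of deducing a $1/N$ expansion from loop equations is familiar from one matrix models, see for instance \cite{BG}.

\paragraph{Organisation of the paper.}
Section \ref{sec:one} proves the one matrix identity \eqref{eq:key}. Section \ref{sec:two} applies it to two factors and ends with the main result, Theorem \ref{thm:main}. These two sections contain the entire proof. Section \ref{sec:many} records what the calculation gives for longer products.

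\section{One matrix case, correlated Wishart ensemble}\label{sec:one}

\subsection{Ginibre matrices and resolvents}

A complex Ginibre matrix $X$ is an $N\times N$ matrix whose entries are independent with density $\frac N\pi e^{-N|z|^2}$. Let $\partial_{ab}=\partial/\partial X_{ab}$ be the holomorphic derivative, which annihilates $X^\dagger$. For a polynomial $F$ in the entries of $X$ and $X^\dagger$, integration by parts reads
\begin{equation}\label{eq:ibp}
N\,\bE\bigl[\overline{X_{ab}}\,F\bigr]=\bE\bigl[\partial_{ab}F\bigr].
\end{equation}

For a positive semidefinite $N\times N$ matrix $S$ and a finite list $I$ of variables, we set
\begin{equation}
G(x)=(x-S)^{-1}=\sum_{k\ge0}\frac{S^k}{x^{k+1}},\qquad R(x)=\Tr G(x),\qquad R_I=\prod_{y\in I}R(y).
\end{equation}
The entries of a list are distinguished by their positions, even when some of them are set equal. We work with formal series in the inverse variables and take expectations coefficient by coefficient. A series that vanishes at $y=x$ is divisible by $x-y$, so we may define operators acting on the variable $x$ by
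\begin{equation}\label{eq:T}
T_yf(x)=\partial_y\Bigl(y\,\frac{f(x)-f(y)}{x-y}\Bigr),\qquad O_x=\frac1x\partial_x+\frac12\partial_x^2 .
\end{equation}
They satisfy
\begin{equation}\label{eq:Tfacts}
T_yG(x)=G(x)\,S\,G(y)^2,\qquad\qquad T_yf(x)\big|_{y=x}=x\,O_xf(x).
\end{equation}
The first formula follows from $G(x)-G(y)=(y-x)G(x)G(y)$ and $yG(y)=1+SG(y)$. The second holds because the quotient in \eqref{eq:T} equals $f'(x)+\frac12(y-x)f''(x)$ modulo $(y-x)^2$.

\subsection{The Schwinger-Dyson identity}

Fix $N\times N$ matrices $A$ and $B$, with $B$ positive semidefinite, and consider
\begin{equation}
S=AXBX^\dagger A^\dagger .
\end{equation}
For any matrix $C$ write $Q_C(x)=\Tr\bigl(C^\dagger G(x)C\bigr)$. Our aim is to express averages of $Q_{AX}$ through $Q_A$.

Put $Z=BX^\dagger A^\dagger$ and $M=A^\dagger G(x)AX$, so that $S=AXZ$ and $Q_{AX}(x)=\sum_{a,b}\overline{X_{ab}}\,M_{ab}$. Since $\partial_{ab}Z=0$, we have $\partial_{ab}G=GAE_{ab}ZG$, where $E_{ab}$ is the matrix unit. Hence
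\[
\partial_{ab}M=A^\dagger G(x)A\,E_{ab}\,\bigl(1+ZG(x)AX\bigr),\qquad \partial_{ab}R(y)=\bigl(ZG(y)^2A\bigr)_{ba}.
\]
Summing over the indices, with $(CE_{ab}D)_{ab}=C_{aa}D_{bb}$ in the first line and \eqref{eq:Tfacts} in the second, we find
\begin{align}
\sum_{a,b}\partial_{ab}M_{ab}&=Q_A(x)\bigl(N+\Tr SG(x)\bigr)=xR(x)\,Q_A(x),\label{eq:split}\\
\sum_{a,b}M_{ab}\,\partial_{ab}R(y)&=\Tr\bigl(A^\dagger G(x)SG(y)^2A\bigr)=T_yQ_A(x).\label{eq:join}
\end{align}
Now take $F=M_{ab}R_I$ in \eqref{eq:ibp} and sum over $a,b$. The Leibniz rule gives
\begin{equation}\label{eq:key}
\boxed{\;N\,\bE\bigl[Q_{AX}(x)R_I\bigr]=\bE\Bigl[xR(x)\,Q_A(x)\,R_I+\sum_{y\in I}T_yQ_A(x)\,R_{I\setminus y}\Bigr].\;}
\end{equation}
For $A=B=1$ this is the hierarchy of loop equations of the Wishart ensemble. For general $A$ and $B$, the point is that the right hand side is made of averages of the same kind as the left, with $AX$ shortened to $A$. The identity can therefore be iterated.

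\section{Loop equations for two Ginibre factors}\label{sec:two}

Let $X_1,X_2$ be independent complex Ginibre matrices. The matrix $S_2=X_1X_1^\dagger X_2^\dagger X_2$ has the same eigenvalues as
\begin{equation}
S=X_2X_1X_1^\dagger X_2^\dagger,
\end{equation}
so it has the same $R(x)$. Its connected resolvents $W_n$ are defined by the moment-cumulant relation
\begin{equation}\label{eq:cum}
\bE[R_I]=\sum_{\pi\vdash I}\ \prod_{K\in\pi}W_{|K|}(K),
\end{equation}
where $\pi$ runs over the set partitions of $I$. Thus $W_n=\sum c_{k_1,\ldots,k_n}\prod_ix_i^{-k_i-1}$, where $k_i\ge0$ and $c_{k_1,\ldots,k_n}$ is the joint cumulant of $\Tr S_2^{k_1},\ldots,\Tr S_2^{k_n}$.

\subsection{Equation for the unconnected resolvents}

Let $Q=Q_{X_2}$ be the mixed trace, and note that $Q_{X_2X_1}(x)=xR(x)-N$ and $Q_1=R$. We use \eqref{eq:key} conditionally on $X_2$ with $(A,X,B)=(X_2,X_1,1)$, and conditionally on $X_1$ with $(A,X,B)=(1,X_2,X_1X_1^\dagger)$. The matrix $S$ is the same in both cases, and we get
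\begin{align}
N\,\bE\bigl[(xR(x)-N)R_I\bigr]&=\bE\Bigl[xR(x)Q(x)R_I+\sum_{y\in I}T_yQ(x)\,R_{I\setminus y}\Bigr],\label{eq:a}\\
N\,\bE\bigl[Q(x)R_I\bigr]&=\bE\Bigl[xR(x)^2R_I+\sum_{z\in I}T_zR(x)\,R_{I\setminus z}\Bigr].\label{eq:b}
\end{align}
Equation \eqref{eq:b} evaluates every term on the right of \eqref{eq:a}. For the first term, use it with the list $(x,I)$. By \eqref{eq:Tfacts}, the new entry $z=x$ contributes $xO_xR(x)\,R_I$. For the term indexed by $y$, use it with the list $I\setminus y$ and apply $T_y$. The result is
\begin{multline}\label{eq:unconn}
N^2\,\bE\bigl[(xR(x)-N)R_I\bigr]=\bE\Bigl[x^2\bigl(R(x)^3+O_xR(x)\bigr)R_I\\
+\sum_{y\in I}\Bigl(xR(x)\,T_yR(x)+T_y\bigl(xR(x)^2\bigr)\Bigr)R_{I\setminus y}
+\sum_{\substack{y,z\in I\\ y\ne z}}T_yT_zR(x)\,R_{I\setminus\{y,z\}}\Bigr],
\end{multline}
where the last sum is over ordered pairs. By the definition of $T_y$,
\begin{equation}\label{eq:quad}
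xR(x)\,T_yR(x)+T_y\bigl(xR(x)^2\bigr)=\partial_y\,\frac{2xyR(x)^2-xyR(x)R(y)-y^2R(y)^2}{x-y}.
\end{equation}

\subsection{Equation for $W_n$}

\begin{definition}
For lists $U$ and $I$, let $\Pi(U;I)$ be the set of partitions of $U\sqcup I$ in which every block meets $U$, and let
\[
\cW(U;I)=\sum_{\pi\in\Pi(U;I)}\ \prod_{K\in\pi}W_{|K|}(K).
\]
In particular $\cW(x;I)=W_{|I|+1}(x,I)$.
\end{definition}

Separating in \eqref{eq:cum} the blocks that meet $U$ from the others gives
\begin{equation}\label{eq:sep}
\bE[R_UR_I]=\sum_{J\subseteq I}\cW(U;J)\,\bE[R_{I\setminus J}].
\end{equation}
We claim that, with $n=|I|+1$,
\begin{multline}\label{eq:conn}
N^2\bigl(xW_n(x,I)-N\delta_{n,1}\bigr)=x^2\,\cW(x,x,x;I)+x^2O_xW_n(x,I)
+\sum_{\substack{y,z\in I\\ y\ne z}}T_yT_zW_{n-2}(x,I\setminus\{y,z\})\\
+\sum_{y\in I}\partial_y\,\frac{2xy\,\cW(x,x;I\setminus y)-xy\,\cW(x,y;I\setminus y)-y^2\,\cW(y,y;I\setminus y)}{x-y}.
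\end{multline}
Indeed, let $\mathcal E(I)$ be the difference of the two sides. Expand each term of \eqref{eq:unconn} by \eqref{eq:quad} and \eqref{eq:sep}, and adjoin the distinguished variables $y,z$, when present, to $J$. The factor $\bE[R_{I\setminus J}]$ then involves none of $x,y,z$, so the operators do not act on it. Equation \eqref{eq:unconn} becomes
\[
\sum_{J\subseteq I}\mathcal E(J)\,\bE[R_{I\setminus J}]=0 .
\]
As $R_\emptyset=1$, induction on $|I|$ gives $\mathcal E(I)=0$.

\subsection{The $1/N$ expansion and the general loop equations}

\noindent{\bf Existence of the expansion.}
Substitute $W_m=N^{2-m}\widehat W_m$ in \eqref{eq:conn} and multiply by $N^{n-4}$. The left hand side becomes $x\widehat W_n-\delta_{n,1}$. On the right, a product indexed by a partition $\pi$ of $m$ variables acquires the factor $N^{n-4+2|\pi|-m}$. In the order in which they are written, the four terms thus acquire the factors
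\begin{equation}\label{eq:powers}
N^{-2(3-|\pi|)},\qquad N^{-2},\qquad 1,\qquad N^{-2(2-|\pi|)}.
\end{equation}
These are non-negative powers of $N^{-2}$, because $|\pi|\le|U|$ for every $\pi\in\Pi(U;J)$.

Call $k_1+\cdots+k_n$ the weight of the coefficient $N^{n-2}c_{k_1,\ldots,k_n}$ of $\widehat W_n$, and take the part of the equation of total degree $1-n-d$ in the variables. On the left we find $x$ times the part of $\widehat W_n$ of weight $d$, minus $\delta_{n,1}\delta_{d,0}$. The four terms on the right involve $n+2$, $n$, $n-2$ and $n$ arguments, and operators of degree $2$, $0$, $-2$ and $0$ respectively. So they contribute only products of coefficients of total weight $d-1$, and nothing if $d=0$. By induction on $d$, for all $n$ together, each $N^{n-2}c_{k_1,\ldots,k_n}$ is a polynomial in $N^{-2}$. In other words,
\begin{equation}\label{eq:exp}
W_n=\sum_{g\ge0}N^{2-2g-n}\,W_{g,n},
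\end{equation}
where the series $W_{g,n}$ do not depend on $N$ and the sum is finite for each coefficient.

\medskip
\noindent{\bf Equation for $W_{g,n}$.}
Set $W_{-1,n}=0$ and
\begin{equation}\label{eq:Wg}
\cW_g(U;J)=\sum_{\pi\in\Pi(U;J)}\ \sum_{\substack{g_K\ge0\ (K\in\pi)\\ \sum_K g_K=g+|\pi|-|U|}}\ \prod_{K\in\pi}W_{g_K,|K|}(K).
\end{equation}
The rescaled equation holds for every $N\ge1$, so we may compare the coefficients of $N^{-2g}$. By \eqref{eq:powers}, this gives
\begin{multline}\label{eq:main}
xW_{g,n}(x,I)-\delta_{g,0}\delta_{n,1}=x^2\,\cW_g(x,x,x;I)+x^2O_xW_{g-1,n}(x,I)
+\sum_{\substack{y,z\in I\\ y\ne z}}T_yT_zW_{g,n-2}(x,I\setminus\{y,z\})\\
+\sum_{y\in I}\partial_y\,\frac{2xy\,\cW_g(x,x;I\setminus y)-xy\,\cW_g(x,y;I\setminus y)-y^2\,\cW_g(y,y;I\setminus y)}{x-y}.
\end{multline}

\medskip
\noindent{\bf Recursive solution.}
For $(g,n)=(0,1)$ we get the Fuss-Catalan equation $xW_{0,1}=1+x^2W_{0,1}^3$, which fixes the coefficients of $W_{0,1}=1/x+\cdots$ one after another. Let $(g,n)\neq(0,1)$. In a term of \eqref{eq:Wg}, the non-negative integers $2g_K+|K|-1$ add up to $2g+|J|+|\pi|-|U|$. It follows that, apart from $3x^2W_{0,1}(x)^2W_{g,n}(x,I)$, the right hand side of \eqref{eq:main} contains only series $W_{g',n'}$ with $2g'+n'<2g+n$. Since $x-3x^2W_{0,1}(x)^2=x(1+O(1/x))$ is invertible, we can solve for $W_{g,n}$. We have proved the following.

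\begin{theorem}[Loop equations of Dartois and Forrester]\label{thm:main}
Let $X_1,X_2$ be independent $N\times N$ complex Ginibre matrices, and let $W_n$ be the connected resolvents of $S_2=X_1X_1^\dagger X_2^\dagger X_2$, as formal series at infinity. For all $N,n\ge1$ they satisfy \eqref{eq:conn} and have the expansion \eqref{eq:exp}. The coefficients $W_{g,n}$ satisfy \eqref{eq:main} for all $g\ge0$ and $n\ge1$, and these equations determine them recursively in $2g+n$.
\end{theorem}

\begin{remark}
To obtain the form displayed in \cite[Section 3.4]{DF}, put $x=x_1$ and $I=(x_2,\ldots,x_n)$, divide by $x_1^2$, and split the last sum into the two divided differences on the left of \eqref{eq:quad}. The term with a Vandermonde denominator is the sum over pairs, since \eqref{eq:T} gives
\[
T_yT_zf(x)=\partial_y\partial_z\Bigl(yz\,\frac{(y-z)f(x)-(x-z)f(y)+(x-y)f(z)}{(x-y)(x-z)(y-z)}\Bigr),
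\]
and each unordered pair occurs twice.

Two misprints in the arXiv text of \cite{DF} should be kept in mind when comparing. First, the genus condition in the cubic term should read $\sum g_i=g+|\mu|-3$, in agreement with the equation for $n=1$ given there. Second, the Vandermonde determinant should have the sign of the denominator above. To check this sign, note that \eqref{eq:conn} gives $c_2=3N+N^{-1}$, $c_{1,1}=3$ and
\[
N^2c_{1,1,1}=6Nc_{1,1}+2c_2=24N+2N^{-1},
\]
where $2c_2$ is the term in question. For $N=1$, $S_2$ is a product of two independent exponential variables, with moments $(k!)^2$. Its third cumulant is $36-12+2=26$, as required.
\end{remark}

\begin{remark}
The exact equations \eqref{eq:key}, \eqref{eq:unconn} and \eqref{eq:conn} also hold between holomorphic functions of variables in $\mathbb C\setminus[0,\infty)$, with the same proof. Indeed $\|G(x)\|\le1/\operatorname{dist}(x,[0,\infty))$, so all integrands and their derivatives are polynomially bounded in the matrix entries, locally uniformly in the variables. This justifies \eqref{eq:ibp} and differentiation under the expectation.
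\end{remark}

\section{Longer products, rectangular and real factors}\label{sec:many}

Let $X_1,\ldots,X_p$ be independent, with $X_j$ of size $N_{j-1}\times N_j$ and $N_0=N$. Their entries are independent, and are either all complex Gaussian with the density of section \ref{sec:one} ($\beta=2$) or all real centred Gaussian with variance $1/N$ ($\beta=1$). Put $Y_0=1$, $Y_j=X_1\cdots X_j$ and $S=Y_pY_p^\dagger$. Conditionally on the other factors, $S$ has the form used in section \ref{sec:one}, with
\[
A=Y_{j-1},\qquad X=X_j,\qquad B=(X_{j+1}\cdots X_p)(X_{j+1}\cdots X_p)^\dagger .
\]
The calculation changes in two places.

\medskip
\noindent{\bf Rectangular factors.}
The identity matrix in $1+ZG(x)AX$ now has size $N_j$. So $xR(x)$ is replaced by $xR(x)+N_j-N$ in \eqref{eq:split}.

\medskip
\noindent{\bf Real factors.}
Formula \eqref{eq:ibp} holds with the ordinary derivative, but now $\partial_{ab}S=AE_{ab}Z+Z^TE_{ba}A^T$. Since $G^T=G$, the new summand doubles \eqref{eq:join}, and it adds to \eqref{eq:split} the term
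\[
\sum_{a,b}\bigl(A^TG(x)Z^T\bigr)_{ab}M_{ab}=\Tr\bigl(A^TG(x)SG(x)A\bigr)=-\partial_x\bigl(xQ_A(x)\bigr).
\]

\medskip
\noindent{\bf Factorised loop equation.}
On families of series $F(x;I)$, one for each length of $I$, define
\[
(LF)(x;I)=xF(x;x,I)+\frac2\beta\sum_{y\in I}T_yF(x;I\setminus y)-\Bigl(\frac2\beta-1\Bigr)\partial_x\bigl(xF(x;I)\bigr),
\]
where $T_y$ and $\partial_x$ act on the first argument. For $F_j(x;I)=\bE[Q_{Y_j}(x)R_I]$, identity \eqref{eq:key} becomes $NF_j=(L+N_j-N)F_{j-1}$. Iterating from $j=p$ down to $j=1$, we obtain
\begin{equation}\label{eq:general}
N^p\,\bE\bigl[(xR(x)-N)R_I\bigr]=\Bigl(\prod_{j=1}^p(L+N_j-N)\,F_0\Bigr)(x;I),\qquad F_0(x;I)=\bE\bigl[R(x)R_I\bigr].
\end{equation}
This equation involves only the unconnected resolvents of $S$. An extension to such products was anticipated in \cite{DF}, and the factorised shape of \eqref{eq:general} is the one known for constellations \cite{Fang,CD}.

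\section{Conclusion}

The cubic loop equations for two square complex Ginibre factors arise from applying the loop operator of the Wishart ensemble twice. The mixed trace is the intermediate value in this composition, and the differential operator $xO_x$ is the usual difference operator $T_y$ evaluated at $y=x$. Once this is seen, the only matrix calculation left is \eqref{eq:split}--\eqref{eq:join}.

We have not addressed the geometry of the spectral curve or the topological recursion, which are also discussed in \cite{DF}. It would be interesting to know whether the chain of first order equations behind \eqref{eq:general} gives a direct way to locate the poles of the $W_{g,n}$. One may also ask whether it simplifies the loop equations for the Hermitised and antisymmetrised products of \cite{DR}.

\end{document}
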